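# The Price of Compiling Horn Vocabularies into the Policy Language PL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compliance of data usage with the consent of data subjects can be checked by subsumption in $\mathcal{PL}$, a small fragment of OWL2. Richer vocabularies are consulted as oracles, and Bonatti, Ioffredo, Petrova and Sauro asked to what extent these oracles can be compiled into $\mathcal{PL}$. We answer this question for compilers that do not know the business policies in advance and translate them through monotone templates. Such compilers may replace names by arbitrary simple concepts and introduce names for conjunctions. If the number of intervals is bounded, the least size of a translation is polynomially related to the monotone formula size of the oracle, however large the compiled knowledge base is. For acyclic propositional Horn vocabularies of size $N$, the worst case is $2^{\Theta(N/\log N)}$. The lower bound needs no complexity assumptions. Its proof yields monotone circuits of size $N$ whose functions require monotone depth $\Omega(N/\log N)$, which is optimal.

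**Keywords:** GDPR · Policy language · Knowledge compilation · Monotone complexity.

## 1 Introduction

A company that relies on consent under the General Data Protection Regulation (GDPR) has to compare what it does with personal data against what each data subject has allowed. The policy language $\mathcal{PL}$ turns this comparison into a subsumption between a *business policy* and a *consent policy* [3]. When the number of integer intervals in each simple business policy is bounded, a structural algorithm decides the subsumption in polynomial time.

The terms used in policies come from vocabularies that are often too expressive for $\mathcal{PL}$. Bonatti, Ioffredo, Petrova and Sauro [4] support Horn vocabularies by *import by query* (IBQ) [7], which delegates the subsumptions between conjunctions of terms to an external reasoner, the *oracle*. They find the resulting system too slow for their applications, and ask how far oracles can be compiled into $\mathcal{PL}$ itself. This can be done when the business policies are known at compilation time [5]. Here we consider a vocabulary that is compiled once, for all future policies.

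The question needs some restriction on the translation of policies, since an unrestricted translator could run the oracle itself. We let it instantiate a *monotone template*: a fixed concept, parts of which are switched on by the names present in the business policy. The compiler may take any amount of time and produce a knowledge base of any size. In this model we prove the following.

- With a bounded number of intervals, the size of the best translation is polynomially related to the monotone formula size of the oracle (Theorem 1).
- There are acyclic vocabularies of size $N$, with axioms of the form $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$ only, whose translations of size $s$ with $c$ intervals all satisfy $(c+1)\log s=\Omega(N/\log N)$ (Theorem 3). These vocabularies belong to both OWL2-EL and OWL2-RL.
- Every acyclic vocabulary of this form has an interval-free translation of size $2^{O(N/\log N)}$ (Theorem 4).

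To make the two bounds meet, we determine how much depth monotone circuits of a given size may need. Circuits of size $N$ can be simulated in depth $O(N/\log N)$ [13, 9]. We show that this is optimal for monotone circuits (Corollary 1). To our knowledge, the best previous lower bound was weaker by a polylogarithmic factor [8].

Section 2 fixes the notation and Section 3 introduces compilation schemes. Section 4 proves the lower bound. Section 5 gives the matching upper bound and examines the assumptions of the model. Related work is discussed in Section 6.

## 2 Preliminaries

We use the standard semantics of description logics [1]. *Simple* $\mathcal{PL}$ concepts are given by

$$C::=A\mid\bot\mid\exists f.[l,u]\mid\exists R.C\mid C\sqcap C,$$

where $A$ is a concept name, $R$ a role name, and $f$ a concrete property with values in $\mathbb N$. A *full* concept is a union of simple ones. We write $\top$ for the empty conjunction. On the left of a subsumption, an otherwise unused concept name can take its place.

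A $\mathcal{PL}$ knowledge base consists of axioms $\mathsf{func}(R)$, $\mathsf{func}(f)$, $\mathsf{range}(R,A)$, $A\sqsubseteq B$ and $\mathsf{disj}(A,B)$, where $A$ and $B$ are names. We view a simple concept as a tree whose edges are its existential restrictions. Homomorphisms, that is, maps preserving concept names, role edges and property values, preserve all $\mathcal{PL}$ concepts.

Let $\mathit{pos}(\mathcal O)$ be the set of inclusions of a conjunction of names in a union of names that are entailed by $\mathcal O$. We use two facts about Horn-$\mathcal{SRIQ}$ knowledge bases $\mathcal O$.

- They are *convex*: if a satisfiable conjunction of names is subsumed by a union of names, it is subsumed by one of them.
- Let $\mathcal K$ contain only functionality and range axioms, and let $C,D$ be $\mathcal{PL}$ concepts. If $\mathcal K,C,D$ share only concept names with $\mathcal O$, then $\mathcal K\cup\mathcal O\models C\sqsubseteq D$ iff $\mathcal K\cup\mathit{pos}(\mathcal O)\models C\sqsubseteq D$ [4, Theorem 1]. As in [4], any other axioms of $\mathcal K$ are first moved into $\mathcal O$.

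A *vocabulary* is a knowledge base $\mathcal O$ with a nonempty set $\Sigma$ of its concept names, called *public*. Its size is its number of symbol occurrences. It is *conjunctive* if all its axioms have the form $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$, where the $A_i$ are names and $B$ is a name or $\bot$. Such a vocabulary is *acyclic* if the arcs $A_i\to B$ form no cycle.

For $B\in\Sigma\cup\{\bot\}$ and $X\subseteq\Sigma$, put

$$\varphi_B(X)=1\quad\text{iff}\quad\mathcal O\models\textstyle\bigsqcap X\sqsubseteq B .$$

This is a monotone Boolean function whose variables are the public names.

Monotone circuits and formulas use binary $\wedge$ and $\vee$ gates, variables and constants. We write $L(\varphi)$ for the least number of leaves of a monotone formula for $\varphi$, and put $L(\mathcal O)=\sum_B L(\varphi_B)$. The *monotone depth* of $\varphi$ is the least depth of such a formula. It is $O(\log L(\varphi))$ [19]. Logarithms are in base 2.

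## 3 Compiling Oracles into $\mathcal{PL}$

A compiled oracle has to turn each query $\bigsqcap X\sqsubseteq B$ into a $\mathcal{PL}$ subsumption with the same answer. Templates describe how the left-hand side depends on $X$.

**Definition 1 (Templates).** *Simple templates* are given by

$$T::=\top\mid A\mid\bot\mid\exists f.[l,u]\mid\exists R.T\mid T\sqcap T\mid(g\,?\,T),$$

where the *guard* $g$ is a monotone formula over $\Sigma$. A *template* is a union of simple templates. Its *instance* $T[X]$ is obtained by replacing each $(g\,?\,T')$ with $T'$ if $g(X)=1$, and with $\top$ otherwise.

**Definition 2 (Schemes).** A *scheme* for $\mathcal O$ consists of a $\mathcal{PL}$ knowledge base $\mathcal K_c$, a template $T$, and a full concept $D_B$ for each $B\in\Sigma\cup\{\bot\}$, such that for all $X\subseteq\Sigma$,

$$\varphi_B(X)=1\quad\text{iff}\quad\mathcal K_c\models T[X]\sqsubseteq D_B .$$

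Its *size* is the number of symbols in $T$, guards included, and in the $D_B$. Integers count as single symbols, and $\mathcal K_c$ is not counted.

The scheme has *at most $c$ intervals* if every $\mathcal K_c$-satisfiable disjunct of every instance has at most $c$ occurrences of interval restrictions, after the restrictions on functional roles and properties have been merged. It is *plain* if $\mathcal K_c=\emptyset$, each guard is a single name, and $T$ and the $D_B$ are simple and contain neither intervals nor $\bot$.

For example, leaving policies unchanged corresponds to $T=\bigsqcap_A(A\,?\,A)$ and $D_B=B$. Replacing each name $A$ by a simple concept $C_A$, such as a conjunction of intervals, corresponds to $T=\bigsqcap_A(A\,?\,C_A)$. A new name $E$ for a conjunction is introduced by a conjunct $(A_1\wedge\dots\wedge A_k\,?\,E)$. Templates can also insert names at any depth of a fixed auxiliary concept.

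The first lemma bounds what these devices can achieve together.

**Lemma 1.** *If $\mathcal O$ has a scheme of size $s$ with at most $c$ intervals, then $L(\varphi_B)\le s^{O(c+1)}$ for every $B$.*

*Proof.* A union is subsumed by $D_B$ iff all its disjuncts are. So it suffices to treat a simple template $T$ and then take a conjunction.

For each occurrence $o$ of a name, of $\bot$, or of a restriction in $T$, let $\gamma_o$ be the conjunction of the guards enclosing it. Call $o$ *active* if $\gamma_o(X)=1$. Proceeding from the root of $T$, identify the children of a node that are reached by the same functional role. Call the nodes of the resulting tree *positions*. Let $\pi_p$ be the disjunction of the $\gamma_o$ over the existential restrictions leading to position $p$, with $\pi_p=1$ at the root.

An occurrence $o$ *supplies* the name $A$ to $p$ if, for some name $A'$ from which $A$ is reachable by zero or more inclusions of $\mathcal K_c$, either

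- $o$ is an occurrence of $A'$ at $p$, or
- $o$ is a restriction on a role $R$ that leads to $p$, and $\mathsf{range}(R,A')\in\mathcal K_c$.

Let $\eta_{p,A}$ be the disjunction of the corresponding $\gamma_o$. Let $\chi$ be the disjunction of all $\gamma_o$ where $o$ is $\bot$, and of all $\gamma_o\wedge\gamma_{o'}$ where $o$ and $o'$, possibly equal, supply to one position two names declared disjoint. These formulas have size $s^{O(1)}$, whatever the size of $\mathcal K_c$.

Group the interval occurrences into *slots*. Occurrences with the same position and the same functional property share a slot, and every other occurrence has its own. A *valuation* $\nu$ assigns integers to at most $c$ slots. It *fits* $X$ if the slot of each active interval occurrence has a value, and this value lies in the interval. Thus failure to fit is expressed by a disjunction $\xi_\nu$ of formulas $\gamma_o$.

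Suppose that $\chi(X)=0$ and $\nu$ fits $X$. Let $\mathcal I_{X,\nu}$ be the tree of the positions with $\pi_p(X)=1$. A position $p$ belongs to $A$ iff $\eta_{p,A}(X)=1$, and each active interval occurrence contributes the value of its slot. This is a model of $\mathcal K_c$ whose root satisfies $T[X]$.

Conversely, let $d$ satisfy $T[X]$ in a model of $\mathcal K_c$, and choose witnesses for the restrictions. By functionality, identified nodes receive the same witness, and the occurrences in one slot receive the same value. At most $c$ slots receive a value. Hence $\chi(X)=0$, the values form a fitting valuation $\nu$, and $\mathcal I_{X,\nu}$ maps homomorphically into the model, with its root sent to $d$.

It follows that $\mathcal K_c\models T[X]\sqsubseteq D_B$ is expressed by

$$\chi\ \vee\ \bigwedge_\nu\bigl(\xi_\nu\vee\sigma_\nu(D_B,\text{root})\bigr),$$

where $\sigma_\nu(E,p)$ says that $p$ satisfies $E$ in $\mathcal I_{X,\nu}$. It is defined as follows.

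- $\sigma_\nu(A,p)=\eta_{p,A}$ and $\sigma_\nu(\bot,p)=0$. The connectives $\sqcap,\sqcup$ become $\wedge,\vee$.
- $\sigma_\nu(\exists f.[l,u],p)$ is the disjunction of the $\gamma_o$ over the restrictions $o$ on $f$ at $p$ whose slot has a value in $[l,u]$.
- $\sigma_\nu(\exists R.E,p)=\bigvee_{p'}(\pi_{p'}\wedge\sigma_\nu(E,p'))$, where $p'$ ranges over the $R$-children of $p$.

Both the positions and the subconcept occurrences of $D_B$ form trees, so each pair $(E,p)$ arises at most once in this recursion. The resulting formula therefore has size $s^{O(1)}$.

Finally, the interval endpoints divide $\mathbb N$ into at most $2s+1$ segments of interchangeable values. So at most $(s(2s+1)+1)^c$ valuations are needed. ∎

In the other direction, structural subsumption can evaluate any monotone formula.

**Lemma 2.** *If every $\varphi_B$ has monotone depth at most $d$, then $\mathcal O$ has a plain scheme of size $O(|\Sigma|\,4^d)$.*

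*Proof.* Take a fresh name $E$ and fresh roles. Put $D^0=E$, $T^0(A)=(A\,?\,E)$, $T^0(1)=E$ and $T^0(0)=\top$. By repeating subformulas, any formula $F$ of depth at most $j+1$ can be written as $(F_{00}\wedge F_{01})\vee(F_{10}\wedge F_{11})$, with components of depth at most $j$. Put

$$T^{j+1}(F)=\bigsqcap_{i=0,1}\exists R.\bigl(\exists R_0.T^j(F_{i0})\sqcap\exists R_1.T^j(F_{i1})\bigr),$$

$$D^{j+1}=\exists R.(\exists R_0.D^j\sqcap\exists R_1.D^j).$$

By induction, the tree of $T^j(F)[X]$ satisfies $D^j$ iff $F(X)=1$. This tree satisfies $T^j(F)[X]$ and maps into every pointed model of it. Hence $T^j(F)[X]\sqsubseteq D^j$ is valid iff $F(X)=1$.

Given formulas $F_B$ for the $\varphi_B$, take $T=\bigsqcap_B\exists R_B.T^d(F_B)$ and $D_B=\exists R_B.D^d$. ∎

Together with the depth bound of [19], the two lemmas characterize compilability.

**Theorem 1.** *Every scheme for $\mathcal O$ of size $s$ with at most $c$ intervals satisfies $L(\mathcal O)\le s^{O(c+1)}$, and $\mathcal O$ has a plain scheme of size $L(\mathcal O)^{O(1)}$. Hence a family of vocabularies has polynomial-size schemes with a bounded number of intervals iff its functions $\varphi_B$ have polynomial-size monotone formulas.*

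Definition 2 mentions only the queries that are sent to the oracle. A plain scheme nevertheless removes the oracle from all compliance checks.

Assume that the symbols of the scheme, outside its guards, are fresh, and let $H$ be another fresh role. Given $\mathcal K$ and $C\sqsubseteq D$, first apply to $C$ the normalization steps of [4] that do not use the oracle. They merge functional restrictions, add range names, and propagate $\bot$ and empty intervals. In each disjunct other than $\bot$, replace the set $X_w$ of names at each node $w$ by $T[X_w]$, and add the conjunct $\exists H.T[X_w]$ at the root. Call the result $C^*$. Obtain $D^*$ from $D$ by replacing each name $B$ with $D_B$ and adding the disjunct $\exists H.D_\bot$.

**Theorem 2.** *Let $\mathcal O$ be a Horn-$\mathcal{SRIQ}$ vocabulary with a plain scheme. Let $\mathcal K$ consist of range axioms and a set $\mathcal K_f$ of functionality axioms. Suppose that the concept names of $\mathcal K,C,D$ are public and that their other symbols do not occur in $\mathcal O$. Then*

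$$\mathcal K\cup\mathcal O\models C\sqsubseteq D\quad\text{iff}\quad\mathcal K_f\models C^*\sqsubseteq D^*.$$

*Proof.* We may assume that $C$ is simple, normalized as above, and different from $\bot$. If $\varphi_\bot(X_w)=1$ for some $w$, then $C$ is unsatisfiable with respect to $\mathcal O$ and $C^*\sqsubseteq\exists H.D_\bot$ is valid. So both sides hold.

Otherwise, for each choice $\nu$ of values in the intervals of $C$, let $\mathcal I_\nu$ be the tree of $C$ with these values. Label each node $w$ with all the names that subsume $\bigsqcap X_w$ in $\mathcal O$. By convexity, $\mathcal I_\nu\models\mathcal K\cup\mathit{pos}(\mathcal O)$. Moreover, every instance of $C$ in a model of $\mathcal K\cup\mathcal O$ is a homomorphic image of the root of some $\mathcal I_\nu$. So the left side holds iff all these roots satisfy $D$.

Likewise, the right side holds iff the roots of the corresponding trees $\mathcal I^*_\nu$ of $C^*$ satisfy $D^*$. None of these roots satisfies $\exists H.D_\bot$. By freshness, a node $w$ satisfies $D_B$ in $\mathcal I^*_\nu$ iff the tree of $T[X_w]$ does, that is, iff $w$ satisfies $B$ in $\mathcal I_\nu$. Induction on $D$ completes the proof. ∎

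## 4 Vocabularies That Are Hard to Compile

Our hard vocabularies are built from directed acyclic graphs. Let $G$ be such a graph, with node set $V$ and a distinguished node $z$. Write $\mathit{pre}(v)$ for the set of immediate predecessors of $v$, and fix an integer $q\ge2$.

The vocabulary $\mathcal O(G,q)$ has the following axioms, for all $v\in V$, $\alpha\in[q]=\{1,\dots,q\}$ and $\beta\in[q]^{\mathit{pre}(v)}$:

$$A_{v,\beta,\alpha}\sqcap\bigsqcap_{u\in\mathit{pre}(v)}P_{u,\beta_u}\sqsubseteq P_{v,\alpha},\qquad A_\alpha\sqcap P_{z,\alpha}\sqsubseteq B .$$

The public names are $B$ and the $A$-names. The vocabulary is conjunctive and acyclic. Its size is $O(|V|)$ if $q$ and the indegree of $G$ are bounded.

We analyze it through the reversible pebble game [2]. A *configuration* is a set $S\subseteq V$ of pebbled nodes. A *move* adds or removes a node $v$ with $\mathit{pre}(v)\subseteq S$. A *play* is a finite sequence of configurations in which consecutive members are equal or differ by a move.

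**Definition 3 (Barriers).** A *barrier* is a family $\mathcal H$ of configurations that is closed under supersets and meets every play from $\emptyset$ to a configuration containing $z$. Its *weight* $\mu_q(\mathcal H)$ is the probability that a configuration belongs to $\mathcal H$ when each node is pebbled independently with probability $1/q$.

**Lemma 3.** *For every barrier $\mathcal H$, the function $\varphi_B$ of $\mathcal O(G,q)$ satisfies $L(\varphi_B)\ge1/\mu_q(\mathcal H)$.*

*Proof.* If $\emptyset\in\mathcal H$, the weight is 1 and there is nothing to prove. Assume $\emptyset\notin\mathcal H$. We use Razborov's rank method [18].

For $a\in[q]^V$, let $X_a$ consist of $A_{a_z}$ and the names $A_{v,\,a|\mathit{pre}(v),\,a_v}$ for $v\in V$. For $b\in[q]^V$, let $Y_b$ consist of all $A$-names except $A_{b_z}$ and the names $A_{v,\,b|\mathit{pre}(v),\,\alpha}$ with $\alpha\ne b_v$. By induction along $G$, every $P_{v,a_v}$ follows from $X_a$, while $P_{v,\alpha}$ follows from $Y_b$ only if $\alpha=b_v$. Hence $\varphi_B(X_a)=1$ and $\varphi_B(Y_b)=0$.

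For a public name $A$, define the rectangle

$$Q_A=\{a:A\in X_a\}\times\{b:A\notin Y_b\}.$$

A monotone formula for $\varphi_B$ with $\ell$ leaves partitions $[q]^V\times[q]^V$ into at most $\ell$ rectangles, each contained in some $Q_A$. To see this, start at the output. At a $\vee$ gate, divide the rows according to the first child that accepts $X_a$. At a $\wedge$ gate, divide the columns according to the first child that rejects $Y_b$. Since rank is subadditive, every real matrix $M$ with these rows and columns satisfies

$$\operatorname{rank}M\le L(\varphi_B)\cdot\max_A\operatorname{rank}(M|Q_A).\tag{1}$$

Let $\mathcal R$ be the set of configurations reachable from $\emptyset$ by plays that avoid $\mathcal H$. It contains $\emptyset$, and none of its members contains $z$. Put

$$M_S(a,b)=\prod_{v\notin S}[a_v\ne b_v],\qquad M=\sum_{S\in\mathcal R}(-1)^{|S|}M_S,$$

where a bracketed condition stands for its truth value.

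*The rank of $M$.* Let $J$ be the all-ones matrix of order $q$. Then $M_S$ is a tensor product, with factor $J$ at the nodes of $S$ and factor $J-I$ at the others. On constant vectors, these factors act as $q$ and $q-1$, respectively. On vectors with sum zero, they act as $0$ and $-1$.

For $U\subseteq V$, let $E_U$ be the tensor product of the space of constant vectors at the nodes of $U$ and the space of zero-sum vectors at the other nodes. The whole space is the direct sum of the $E_U$, and

$$\dim E_U=(q-1)^{|V|-|U|}=q^{|V|}\mu_q(\{U\}).$$

Each $M_S$ acts on $E_U$ as an integer scalar, which is zero unless $S\subseteq U$. This scalar is divisible by $q$ if $S\ne\emptyset$, and is congruent to $\pm1$ modulo $q$ if $S=\emptyset$. So every eigenvalue of $M$ is nonzero, and $\operatorname{rank}M=q^{|V|}$.

*The ranks of the restrictions.* The rectangle $Q_B$ is empty. On $Q_{A_\alpha}$ we have $a_z=b_z$, so all $M_S$ with $S\in\mathcal R$ vanish there.

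Now let $A=A_{v,\beta,\alpha}$. Put $P=\mathit{pre}(v)$, $W=P\cup\{v\}$ and $V'=V\setminus W$. On $Q_A$, the tuples $a$ and $b$ agree on $P$ and differ at $v$. Thus only the terms with $P\subseteq S$ survive, and their factor at $v$ is 1. So $M|Q_A$ consists of $q-1$ copies, side by side, of

$$M'=\sum_{S\subseteq V'}(-1)^{|S|+|P|}\bigl([S\cup P\in\mathcal R]-[S\cup W\in\mathcal R]\bigr)M'_S .$$

Here $M'_S$, and $E'_U$ below, are defined as before over $V'$.

The configurations $S\cup P$ and $S\cup W$ differ by a move. If exactly one of them is in $\mathcal R$, then the other is in $\mathcal H$. In either case $S\cup W\in\mathcal H$, by closure under supersets. Since $M'_S$ vanishes on $E'_U$ unless $S\subseteq U$, it follows that $M'$ vanishes on $E'_U$ unless $U\cup W\in\mathcal H$. Therefore

$$\operatorname{rank}M'\le\sum_{U\subseteq V',\ U\cup W\in\mathcal H}(q-1)^{|V|-|U\cup W|}\le q^{|V|}\mu_q(\mathcal H).$$

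The lemma follows from (1). ∎

Ordinary pebbling lower bounds give barriers of the form $\{S:|S|\ge h\}$. These are too weak for constant $q$. In graphs of bounded indegree, $h$ is $O(|V|/\log|V|)$, so almost all random configurations belong to such a barrier. We need graphs on which every play must *concentrate* its pebbles. We obtain them by adapting the recursion of Paul, Tarjan and Celoni [14].

Let $Z,Z'$ be disjoint sets of nodes with $|Z|\le2|Z'|$. A *connector* $Z\to Z'$ is a set of arcs from $Z$ to $Z'$, with indegree at most 128, such that any $|Z'|/8$ or more nodes of $Z'$ have at least $7|Z|/8$ predecessors in $Z$.

Connectors exist. Let each node of $Z'$ choose 128 predecessors uniformly and independently. A fixed set of at least $|Z'|/8$ nodes misses a fixed set of more than $|Z|/8$ nodes with probability at most $(7/8)^{16|Z'|}<8^{-|Z'|}$. There are at most $8^{|Z'|}$ such pairs of sets.

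We now define graphs $G_i$ whose nodes are partitioned into *layers*. Each $G_i$ has an input layer and an output layer, both of size $2^i$, and a connector from the first to the second.

- $G_0$ is a single arc.
- $G_{i+1}$ contains two copies $G',G''$ of $G_i$. Let $Z_1$ be the input layer of $G'$ and $Z_3$ the output layer of $G''$. The output layer of $G'$ is identified with the input layer of $G''$ and called $Z_2$. We add an input layer $Z_0$, an output layer $Z_4$, and connectors $Z_0\to Z_1$, $Z_3\to Z_4$ and $Z_0\to Z_4$.

Every layer is the target of at most two connectors, so the indegree is at most 256. For $0\le j\le i$, the graph $G_i$ has at most $2^{i-j+1}$ layers of size $2^j$. Thus it has fewer than $2^{i+2}$ layers and at most $(i+1)2^{i+1}$ nodes.

A layer is *crowded* in a configuration if at least one eighth of its nodes are pebbled. The *cost* of a configuration on $G_i$ is the total size of its crowded layers, not counting the input layer. A time interval of a play *touches* a node if the node is pebbled at some time in that interval.

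**Lemma 4.** *Suppose that a play on $G_i$ starts with the output layer not crowded and touches at least half of that layer. Then some time interval touches at least $7/8$ of the input layer and has cost at least $2^{i-1}$ at all its times.*

*Proof.* We first note a property of every connector $Z\to Z'$.

> $(*)$ If $Z'$ is not crowded at time $t$ and $[t,t']$ touches at least a quarter of $Z'$, then $[t+1,t']$ touches at least $7/8$ of $Z$.

Indeed, more than an eighth of $Z'$ receives a pebble after time $t$. Immediately after a node receives a pebble, all its predecessors are pebbled.

We proceed by induction. For $G_0$, take a single time at which the output node has just been pebbled.

Consider a play on $G_{i+1}$. Its restrictions to $G'$ and $G''$ are plays on these graphs. Its cost is at least the sum of their costs, because $Z_2$ counts only for $G'$. Call a time *hot* if the cost is at least $2^i$, and *cold* otherwise. Call an interval hot if all its times are. At a cold time, none of $Z_1,\dots,Z_4$ is crowded.

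Suppose for a contradiction that no hot interval touches $7/8$ of $Z_0$. We claim the following.

> $(**)$ A hot interval that starts later than some cold time touches less than a quarter of $Z_1$ and less than a quarter of $Z_2$.

To prove this, extend the interval backwards to a hot interval $[t+1,t']$ with $t$ cold. If it touches a quarter of $Z_2$, then it touches $7/8$ of $Z_1$, by $(*)$ for the connector $Z_1\to Z_2$ of $G'$. If it touches a quarter of $Z_1$, then it touches $7/8$ of $Z_0$, again by $(*)$. This is excluded, so $(**)$ holds.

By $(*)$ for $Z_0\to Z_4$, the maximal hot prefix of the play, which may be empty, touches less than a quarter of $Z_4$. So there is a first cold time $t_0$, and at least a quarter of $Z_4$ is touched from $t_0$ on. By $(*)$, at least $7/8$ of $Z_3$ is touched from $t_0$ on.

Apply the induction hypothesis to $G''$, starting at $t_0$. We obtain an interval $I''$ that touches $7/8$ of $Z_2$ and throughout which $G''$ has cost at least $2^{i-1}$.

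By $(**)$, the maximal hot prefix of $I''$ touches less than a quarter of $Z_2$. So $I''$ has a first cold time $t_1$, and the part of $I''$ from $t_1$ on touches at least half of $Z_2$.

Apply the induction hypothesis to $G'$ on this part. We obtain an interval $I'\subseteq I''$ that touches $7/8$ of $Z_1$ and throughout which $G'$ has cost at least $2^{i-1}$. The two costs add up, so $I'$ is hot. It starts later than the cold time $t_1$, which contradicts $(**)$. ∎

Random configurations rarely have a high cost, even at a constant density of pebbles.

**Lemma 5.** *If each node of $G_i$ is pebbled independently with probability $2^{-64}$, then the cost is at least $2^{i-1}$ with probability at most $2^{-2^i}$.*

*Proof.* A layer of size $m$ is crowded with probability at most $2^m(2^{-64})^{m/8}=2^{-7m}$. The layers are disjoint, so

$$\mathbb E\bigl[16^{\mathrm{cost}}\bigr]\le\prod_Z\bigl(1+2^{4|Z|}2^{-7|Z|}\bigr)\le(9/8)^{2^{i+2}}\le2^{2^i}.$$

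By Markov's inequality, the probability is at most $2^{2^i}/16^{2^{i-1}}=2^{-2^i}$. ∎

We can now prove the lower bound.

**Theorem 3.** *For all sufficiently large $N$ there is an acyclic conjunctive vocabulary of size at most $N$ with a public name $B$ such that $L(\varphi_B)\ge2^{\Omega(N/\log N)}$. Every scheme for this vocabulary with size $s$ and at most $c$ intervals satisfies*

$$(c+1)\log s=\Omega(N/\log N).$$

*Proof.* Extend $G_i$ to a graph $G$ by a binary tree whose leaves are the output nodes and whose arcs point towards the root $z$. A play from $\emptyset$ that pebbles $z$ touches all output nodes. By Lemma 4, the configurations with cost at least $2^{i-1}$ on $G_i$ form a barrier.

Take $q=2^{64}$. Lemmas 3 and 5 give $L(\varphi_B)\ge2^{2^i}$ for $\mathcal O(G,q)$. This vocabulary has size at most $\kappa(i+1)2^i$ for an absolute constant $\kappa$. The largest $i$ for which this bound is at most $N$ satisfies $2^i=\Omega(N/\log N)$. The statement about schemes follows from Lemma 1. ∎

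## 5 Optimality and Scope of the Lower Bound

For a bounded number of intervals, Theorem 3 is tight. The upper bound follows from classical depth reduction.

**Theorem 4.** *Every acyclic conjunctive vocabulary of size $N$ has a plain scheme of size $2^{O(N/\log N)}$.*

*Proof.* Forward chaining in topological order computes each $\varphi_B$ by a monotone circuit of size $O(N)$. By Lemma 2, it suffices to show that the function of such a circuit has monotone depth $O(N/\log N)$. We may assume that the function is not constant. We use two known results.

1. The monotone depth of $\varphi$ equals the deterministic communication complexity of the following task [11]. One player has $X$ with $\varphi(X)=1$, the other has $Y$ with $\varphi(Y)=0$, and they must find an element of $X\setminus Y$.
2. In the game of Dymond and Tompa [9], one node of an acyclic graph is initially challenged. In each round the Pebbler pebbles a node, and the Challenger either keeps the challenge or moves it to that node. On graphs with $O(N)$ nodes and bounded indegree, the Pebbler can ensure within $O(N/\log N)$ rounds that all predecessors of the challenged node are pebbled.

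Call a node of the circuit *split* if it has value 1 on $X$ and value 0 on $Y$. The players challenge the output, which is split, and follow the Pebbler's strategy. They exchange their two values for each pebbled node. The challenge is kept on the first node, in a fixed topological order, that is known to be split.

At the end, the challenged node is split and none of its predecessors is. A split $\wedge$ or $\vee$ gate always has a split predecessor. So the challenged node is a variable in $X\setminus Y$. ∎

The proofs of Theorems 3 and 4 also give a statement that does not mention policies.

**Corollary 1.** *Among the functions computed by monotone circuits with at most $N$ binary gates, the largest monotone formula size is $2^{\Theta(N/\log N)}$ and the largest monotone depth is $\Theta(N/\log N)$.*

Next we drop the bound on the number of intervals. Polynomial size then becomes possible, but only with nearly linearly many intervals. This number appears in the exponent of the running time of the algorithm in [4].

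**Proposition 1.** *Every conjunctive vocabulary of size $N$ has a scheme of size $N^{O(1)}$ with $O(N/\log N)$ intervals. Polynomial-size schemes for the vocabularies of Theorem 3 need $\Omega(N/\log^2N)$ intervals.*

*Proof.* The second claim follows from Theorem 3. For the first, introduce auxiliary names so that each axiom mentions at most three names. Divide all names into $O(N/\log N)$ groups of at most $r=\lceil\log N\rceil$ names. A functional property $f_j$ encodes a truth assignment to group $j$. Put

$$T=\bigsqcap_j\exists f_j.[0,2^r-1]\ \sqcap\bigsqcap_{A\in\Sigma}(A\,?\,A).$$

Let $D_B$ say that one of the following holds:

- the element belongs to some public name that the assignment makes false;
- the assignment violates an axiom;
- the assignment makes $B$ true, a case omitted for $B=\bot$.

Each individual condition involves at most three of the $f_j$. So it is a union of $O(N^3)$ simple concepts with one-point intervals. The subsumption $T[X]\sqsubseteq D_B$ holds iff every assignment satisfying $X$ and the axioms satisfies $B$. ∎

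For vocabularies in any logic, with $n$ public names, disjunctive normal forms and Lemma 2 give plain schemes of size $2^{O(n)}$. For the oracles admitted in [4], this is optimal up to the constant in the exponent.

**Proposition 2.** *For infinitely many $n$ there is a Horn-$\mathcal{ALC}$ vocabulary of size $n^{O(1)}$, with $n$ public names, all of whose schemes satisfy $(c+1)\log s=\Omega(n)$.*

*Proof.* Pitassi and Robere [15] give a family of monotone functions $\psi$ in NP whose monotone formula size is $2^{\Omega(m)}$, where $m$ is the number of variables. Now $\psi(X)=1$ iff some string of $k=m^{O(1)}$ bits encodes a subset $Y\subseteq X$ and a certificate that $\psi(Y)=1$. This condition is checked by a polynomial-size monotone circuit whose inputs are the variables of $\psi$ and names $E_{j,0},E_{j,1}$ for the two values of each bit $j$.

Write this circuit as conjunctive axioms with output $B$. Add the axiom $\exists R.B\sqsubseteq B$, an axiom $P\sqsubseteq\forall R.P$ for each input $P$, and

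$$F_{j-1}\sqsubseteq\exists R.(F_j\sqcap E_{j,e})\qquad(1\le j\le k,\ e\in\{0,1\}).$$

The public names are $F_0$, $B$ and the variables of $\psi$. The canonical model of $F_0\sqcap\bigsqcap X$ is the binary tree of all partial guesses. Its root satisfies $B$ iff the circuit accepts at some node. By monotonicity, this happens iff it accepts at some leaf. Hence $\varphi_B(X\cup\{F_0\})=\psi(X)$, and Lemma 1 applies. ∎

Finally, an unconditional superpolynomial lower bound for guards with negation would settle a major open problem.

**Proposition 3.** *Allow negation in guards. Then acyclic conjunctive vocabularies have polynomial-size schemes with a bounded number of intervals iff Boolean circuits can be simulated by Boolean formulas of polynomial size.*

*Proof.* Given formulas $F_B$ for the $\varphi_B$, take $T=\bigsqcap_B(F_B\,?\,E_B)$ and $D_B=E_B$, with fresh names $E_B$.

Conversely, push the negations of a circuit to its inputs. Regard the literals and the output as public names, and write the gates as conjunctive axioms. The proof of Lemma 1 also applies to guards with negation, and produces a Boolean formula of polynomial size. Substituting the literals for their names, and 0 for the output name, gives a formula for the circuit. ∎

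## 6 Related Work

The closest work on $\mathcal{PL}$ is the oracle compilation of [5], which names the conjunctions occurring in a given set of business policies. Theorem 3 shows what this advance knowledge saves when the translation is by monotone templates.

General theories of knowledge compilation usually derive lower bounds from complexity assumptions [6]. They do not constrain conjunctive vocabularies, whose entailment problem is already tractable. Exponential gaps between particular representations of Horn theories are well known [12], whereas Lemma 1 covers all templates and all compiled knowledge bases. Our use of monotone complexity to bound the size of translations follows the work of Gottlob et al. on query rewriting [10].

The vocabularies $\mathcal O(G,q)$ are variants of the generation problem used by Raz and McKenzie to separate the monotone NC hierarchy [17]. Pitassi and Robere [15, 16] connected Razborov's rank method to algebraic proof complexity.

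The closest lower bound is due to de Rezende, Meir, Nordström, Pitassi, Robere and Vinyals [8]. They obtain functions of $n$ variables with polynomial-size monotone circuits and monotone formula size $2^{\Omega(n/\mathrm{polylog}\,n)}$. Lemma 3 takes from their work the use of equality tests and of the set of reachable reversible configurations. Their argument counts pebbles, so its alphabet has to grow with the graph. The new steps here are to measure a barrier by its probability, and to construct barriers that remain improbable over a constant alphabet. The recursion for $G_i$ and the shape of the induction in Lemma 4 come from [14], where the quantity bounded is the number of pebbles.

## 7 Conclusions

For monotone templates with a bounded number of intervals, compiling an oracle into $\mathcal{PL}$ is equivalent, up to a polynomial, to writing it as monotone formulas. The worst-case size for acyclic conjunctive vocabularies is $2^{\Theta(N/\log N)}$. In this model, neither a larger knowledge base nor unions in the translated policies can replace a Horn reasoner at polynomial cost.

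The bounds are asymptotic, and the constants in Theorem 3 are very large. The hard business policies also contain long conjunctions. If at most $k$ of the $n$ public names are ever conjoined, tabulation takes size $n^{O(k)}$. The results therefore leave room for compiling particular vocabularies in practice.

Two gaps remain. For cyclic conjunctive vocabularies, the worst case lies between $2^{\Omega(N/\log N)}$ and $2^{O(N)}$. For polynomial-size schemes, the bounds on the number of intervals in Proposition 1 differ by a logarithmic factor.
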